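\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sE}{\mathsf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\Nlc}{N_{\mathrm{lc}}}
\newcommand{\hT}{\widehat T}
\newcommand{\tH}{\widetilde H}
\numberwithin{equation}{section}

\title{Subpolynomial Query Complexity for Location Mixture Targets\\ by Coupled Chains and Lattice Folding}
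\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a mixture of $K$ translates of an unknown smooth and strongly log-concave density on $\R^d$, accessible only through values and gradients of its unnormalized log-density.
Simulated tempering is known to sample from such a target in order $d^2$ steps, and its temperature ladder alone needs about $\sqrt d$ levels.
We prove that when $K$, the condition number and the minimum weight are fixed, the problem is equivalent to log-concave sampling up to polylogarithmic factors.
Combined with recent samplers for the log-concave case, this shows that $d^{o(1)}$ queries suffice, with no warm start and no separation assumption.
The main step is an algorithm that locates every mode with polylogarithmically many queries, using coupled Langevin chains whose step size does not depend on $d$.
The target is then folded along a lattice in the span of the estimated modes.
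A common shape is essential: if the component Hessians may deviate from the identity by $\delta$, then $e^{\Omega(\delta d)}$ queries are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard model of a multimodal target is the location mixture
\begin{equation}\label{eq:target}
\pi^*(x)\propto e^{-U(x)},\qquad U(x)=-\log\sum_{j=1}^K w_j e^{-f(x-\mu_j)},\qquad x\in\R^d,
\end{equation}
with an $L$-smooth and $m$-strongly convex function $f$.
A sampler may evaluate $\nabla U$ and, up to an additive constant, $U$. It knows neither $f$, nor the weights $w_j$, nor the component modes $\mu_j$.
Ge, Lee and Risteski~\cite{GLR} proved that simulated tempering solves this problem in polynomial time; see~\cite{WSH,GBZ} for Gaussian components.
Zhou~\cite{Zhou} sharpened the bound to $O(d^2\log^2D\log\epsilon^{-1})$ iterations from a warm start, where $D$ bounds the norms of the modes, $\epsilon$ is the error in total variation (TV), and the other parameters are fixed.
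Zhou also showed that adjacent inverse temperatures must have ratio $1+\tilde O(d^{-1/2})$, so a power of $d$ is built into the method.

For a single component, the cost has meanwhile fallen to $\tilde O(\sqrt d)$ queries~\cite{FYC,AC} and then to $d^{o(1)}$~\cite{OpenAI,Guo}.
It is therefore natural to ask how much of the gap between $d^{o(1)}$ and $d^2$ is caused by multimodality, and how much by tempering.
We show that multimodality accounts for at most a polylogarithmic factor.

\subsection{Main Results}

Let $K$, the condition number $\kappa$ and the minimum weight $\wmin$ be fixed, and take $m=1$.
Theorem~\ref{th:main} reduces sampling from~\eqref{eq:target} to polylogarithmically many calls to an arbitrary sampler for log-concave targets with condition number $2$.
Since those targets are themselves of the form~\eqref{eq:target}, the two problems have the same query complexity up to polylogarithmic factors in the cost and the accuracy.
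The samplers of~\cite{FYC,AC} then give $\sqrt d\,\mathrm{polylog}(d,D,\epsilon^{-1})$ queries.
With the results of~\cite{OpenAI,Guo} we obtain, for every $\nu>0$, a sampler that makes
\begin{equation}\label{eq:intro-bound}
O\big((d/\epsilon)^{\nu}\,\log D\,\log\log D\big)
\end{equation}
queries for large $D$. The optimal exponent of $d$ for location mixtures is thus zero.

The main ingredient does not rely on any sampler.
Theorem~\ref{th:modes} shows that $\mathrm{polylog}(d)\log D\log\log D$ queries suffice to find at most $K$ points such that each $\mu_j$ is within distance $O(1)$ of one of them.
Proposition~\ref{prop:lower} shows that both results depend on the components being translates. Already for $K=2$, allowing the curvatures to deviate by a large multiple of $(\log d)/d$ forces polynomially many queries.

We know of no earlier bound for~\eqref{eq:target} with unknown $f$ that is sublinear in $d$ and polylogarithmic in $D$.
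The bounds of Qin~\cite{Qin} for samplers without tempering are exponential in the squared distance between neighboring modes.
Other results avoid the search for modes by assuming more information, such as samples from the target~\cite{KLV} or, for two Gaussians, the line through the means~\cite{Rudzis}.
We use no such information, and in particular no scores of smoothed versions of $\pi^*$.
Our improvement has a price: the exponents of the logarithmic factors grow with $K$ and $\kappa$, whereas the bounds of~\cite{GLR,Zhou} are polynomial in $\kappa$ and $1/\wmin$.

\subsection{Proof Overview}

If a subspace $E$ contains the modes, the marginal of $\pi^*$ on $E^\perp$ is log-concave.
Subspaces of dimension $O(K)$ can be searched exhaustively, as was done for Ising models with a known low-rank part in~\cite{KLR}.
The difficulty is to find $E$ with far fewer than $d$ queries.

Perturbing a known mode at random need not reveal the others. Take
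\[
f(x)=\tfrac12\|x\|^2+\tfrac1{10}\,x_1\big(\sqrt{1+\|x\|^2}-1\big),
\]
with modes at $0$ and $-De_1$.
If $x\sim N(0,\sigma^2I_d)$ with $\sigma\ge1$, then $\partial_1f(x)$ is about $\sigma\sqrt d/10$ and fluctuates only by $O(\sigma)$.
Since $f(x+De_1)-f(x)\ge D\,\partial_1f(x)$, the first component dominates at $x$ with overwhelming probability, however large $\sigma$ is.
The obstacle is that $\nabla f(x)$ has a large mean.

We use instead the unadjusted Langevin chain with step size $1/L$.
Its stationary law can be nearly singular to the corresponding Gibbs measure, but three properties survive the discretization.
First, the gradient has mean exactly zero in stationarity, and its projections have dimension-free tails. Hence the chain can stay with one component for a long time.
Second, the chains for different components are exact translates of one another. A shift of a single noise vector moves the chain from one component to another, at an entropy cost that does not involve $d$.
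Third, translates driven by common noise converge to each other up to the translation, so after $O(\log d)$ steps their difference reveals $\mu_i-\mu_j$.
Synchronous coupling is classical, and the shift of the noise is a coupling by change of measure in the spirit of~\cite{ATW}.
Here we combine them to halve the error in the mode estimates with polylogarithmically many queries.

Nearby modes are not resolved by this procedure, so $E$ is found only approximately.
Moreover, $\nabla^2U$ has eigenvalues of order $-D^2$ between distant modes, and a black-box sampler may query such points.
We therefore sum $e^{-U}$ over a lattice in $E$.
After a smooth truncation, the resulting potential is exactly computable and globally smooth, and it satisfies a dimension-free log-Sobolev inequality.
A sample from it is unfolded to a sample from $\pi^*$ by a random lattice shift.
Mapping modes onto one another and back is also the idea behind Warp-U sampling~\cite{Warp}, which uses a fitted mixture, and folded MCMC~\cite{Hu}, which uses a known symmetry group.

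\subsection{Structure of the Paper}

Section~\ref{sec:general} collects results that do not involve mixtures.
Section~\ref{sec:setup} fixes the oracle model and studies $U$ on low-dimensional slices.
The upper bounds are stated and proved in Section~\ref{sec:upper}, and the lower bound in Section~\ref{sec:lower}.
Section~\ref{sec:disc} discusses what remains open. Two technical proofs are given in the appendices.

\section{General Results}\label{sec:general}

Throughout, $d\ge2$, $[K]=\{1,\dots,K\}$, and $\|\cdot\|$ is the Euclidean norm or the operator norm.
For a potential $V$, we write $\Pi_V$ for the probability measure with density proportional to $e^{-V}$.

\subsection{Sampling under a Log-Sobolev Inequality}

A measure $\Pi$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{Ent}_\Pi(\varphi^2)\le(2/\alpha)\int\|\nabla\varphi\|^2\,d\Pi$ for all smooth $\varphi$.
If $F$ is $m$-strongly convex, not necessarily smooth, and $|V-F|\le B$, then $\Pi_V$ satisfies $\mathrm{LSI}(me^{-2B})$.
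This follows from the Bakry--\'Emery criterion and the Holley--Stroock perturbation principle~\cite{BGL}.
We will use the following two results.

\begin{proposition}[Theorem 3 of~\cite{CCSW}]\label{prop:prox}
Let $\Pi_V$ satisfy $\mathrm{LSI}(\alpha)$ and let $\eta>0$.
One step of the proximal sampler moves from $x$ to $x'$ by drawing $y\sim N(x,\eta I_d)$ and then drawing $x'$ from the density proportional to $e^{-V(x')-\|x'-y\|^2/(2\eta)}$.
Each step divides the KL divergence to $\Pi_V$ by at least $(1+\alpha\eta)^2$.
\end{proposition}

\begin{proposition}[Theorem 1 of~\cite{Guo}, building on~\cite{OpenAI}]\label{prop:guo}
For each $\nu>0$ there is a constant $c_\nu$ with the following property.
Let $V\in C^2(\R^d)$ satisfy $\|\nabla^2V\|\le\beta$, let $\Pi_V$ satisfy $\mathrm{LSI}(\alpha)$, and let $\epsilon\in(0,1/4)$.
Then one can sample from $\Pi_V$ with TV error at most $\epsilon$ using at most
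\[
c_\nu\,\frac\beta\alpha\Big(d+\frac\beta\alpha+\frac1\epsilon+\frac{\|\nabla V(0)\|^2}{\beta}\Big)^{\nu}
\]
evaluations of $\nabla V$.
\end{proposition}

Lipschitz perturbations are known to preserve log-Sobolev inequalities~\cite{AS}. We need an elementary statement of this kind at the level of potentials.

\begin{lemma}\label{lm:envelope}
Let $\varphi_0$ be $1$-strongly convex and let $\varphi_1$ be $B$-Lipschitz on $\R^d$.
There is a $\frac12$-strongly convex $F$ with $|\varphi_0+\varphi_1-F|\le B^2$.
\end{lemma}

\begin{proof}
Put $\varphi=\varphi_0+\varphi_1-\frac14\|\cdot\|^2$. For any finitely supported random vector $X$ with mean $x$,
\[
\sE\varphi(X)-\varphi(x)\ge\tfrac14\sE\|X-x\|^2-B\,\sE\|X-x\|\ge-B^2 .
\]
So the convex envelope of $\varphi$ lies between $\varphi-B^2$ and $\varphi$. Adding $\frac14\|\cdot\|^2$ to it gives $F$.
\end{proof}

\subsection{Gradients along a Stationary Langevin Chain}

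Concentration of the stationary law of the unadjusted Langevin chain is well known; see~\cite{AT}.
What matters below is that the gradient is concentrated around \emph{zero}, even for a large step size.

\begin{lemma}\label{lm:stationary}
Let $g$ be a $C^2$ function on a Euclidean space of dimension at most $d$, with $I\preceq\nabla^2g\preceq\kappa I$ and $\nabla g(0)=0$.
Put $T(y)=y-\nabla g(y)/\kappa$ and $q=1-1/\kappa$.
Then $T$ is $q$-Lipschitz.
For $\sigma>0$, the chain $Y_{t+1}=T(Y_t)+\sigma\xi_t$ with independent standard Gaussian $\xi_t$ has a stationary law under which $\sE\|Y\|^2\le\kappa\sigma^2d$ and
\begin{equation}\label{eq:grad-tail}
\sP\big(|\langle\nabla g(Y),v\rangle|>s\|v\|\big)\le2\exp\Big(-\frac{s^2}{2\kappa^3\sigma^2}\Big)\qquad\text{for all vectors $v$ and all } s>0 .
\end{equation}
\end{lemma}

\begin{proof}
The Jacobian of $T$ lies between $0$ and $qI$.
Hence the transition kernel is a contraction for the quadratic Wasserstein distance, and the chain started at $0$ converges in that distance to a stationary law.
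Since $T(0)=0$, stationarity gives $\sE\|Y\|^2\le q^2\sE\|Y\|^2+\sigma^2d$, and $1-q^2\ge1/\kappa$ yields the moment bound.
Stationarity also gives $\sE Y=\sE T(Y)$, that is, $\sE\nabla g(Y)=0$.

For the chain started at $0$, the state $Y_t$ is a Lipschitz function of $(\xi_0,\dots,\xi_{t-1})$ with constant $\sigma(\sum_{i\ge0}q^{2i})^{1/2}\le\sigma\sqrt\kappa$.
So $\langle\nabla g(Y_t),v\rangle$ has Lipschitz constant $\kappa^{3/2}\sigma\|v\|$, and its mean tends to $0$.
Apply Gaussian concentration and let $t\to\infty$.
\end{proof}

\subsection{Isolated Clusters in a Finite Set}

We make no separation assumption on the modes. The next lemma supplies enough separation near every point of an arbitrary finite set.

\begin{lemma}\label{lm:isolated}
Let $\mathcal A\subset\R^d$ have at most $K$ points, and let $a\in\mathcal A$, $\Gamma\ge1$ and $s_0>0$.
There exist $b\in\mathcal A$ and $s\in[s_0(4\Gamma)^{-\log_2K},s_0]$ such that $\|b-a\|\le2\Gamma s_0$ and no point of $\mathcal A$ has its distance from $b$ in $(s,\Gamma s]$.
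\end{lemma}

\begin{proof}
Let $s_i=s_0(4\Gamma)^{-i}$ and $b_0=a$. Given $b_i$, let $B_i$ be the closed ball with center $b_i$ and radius $2\Gamma s_i$.
Stop if no $b'\in\mathcal A$ satisfies $s_i<\|b'-b_i\|\le\Gamma s_i$.
Otherwise the closed balls of radius $s_i/2=2\Gamma s_{i+1}$ around $b_i$ and such a $b'$ are disjoint subsets of $B_i$.
One of them contains at most half of the points of $\mathcal A\cap B_i$, and we take its center as $b_{i+1}$.
Since $1\le|\mathcal A\cap B_i|\le K2^{-i}$, the process stops at some $i\le\log_2K$. Then $b_i\in B_0$, and the pair $(b_i,s_i)$ has the required properties.
\end{proof}

\section{Theoretical Setup}\label{sec:setup}

\subsection{Target Distribution and Oracle}

\begin{assumption}\label{ass:f}
In~\eqref{eq:target}, $f\in C^2(\R^d)$ satisfies $I_d\preceq\nabla^2f\preceq\kappa I_d$ with $\kappa\ge2$, and $\min f=f(0)=0$.
The weights sum to one, $w_j\ge\wmin>0$, and $\|\mu_j\|\le D$ for all $j\in[K]$.
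\end{assumption}

General $m$ and $L$ are covered by rescaling, which replaces $D$ by $\sqrt mD$ and gives $\kappa=\max\{2,L/m\}$.
The algorithm knows $d,K,\kappa,\wmin$ and $D$.
A \emph{query} at $x$ returns $U(x)+\mathrm{const}$ and $\nabla U(x)$, where the constant is fixed and unknown. Our algorithms use only differences of values.
As in~\cite{OpenAI}, real arithmetic is exact and only queries are counted. Write
\[
\ell=\log(e/\wmin),\qquad \lambda=\log(8d),\qquad \lambda_\epsilon=\log(8d/\epsilon),\qquad J=\lceil\log_2(2+D)\rceil .
\]
The letter $c$ denotes a universal constant. The letter $C$ denotes a positive quantity that depends only on $K$ and $\kappa$ and satisfies
\begin{equation}\label{eq:C}
C\le(2K)^{c\log\kappa}.
\end{equation}
Both may change between occurrences. Polynomials in $K$ and $\kappa$ satisfy~\eqref{eq:C}, and so do sums and products of two quantities that satisfy it.

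Let $f_j(x)=f(x-\mu_j)$ and $M=\{\mu_1,\dots,\mu_K\}$. Then
\begin{equation}\label{eq:sandwich}
\tfrac12\dist(x,M)^2\le\min_jf_j(x)\le U(x)\le\min_jf_j(x)+\ell\le\tfrac\kappa2\dist(x,M)^2+\ell .
\end{equation}
The numbers $\omega_j(x)=w_je^{U(x)-f_j(x)}$ form a probability vector, and
\begin{equation}\label{eq:derivs}
\nabla U=\sum_j\omega_j\nabla f_j,\qquad
\nabla^2U=\sum_j\omega_j\nabla^2f_j-\Cov_{j\sim\omega}(\nabla f_j),\qquad
\sum_j\omega_jf_j\le U .
\end{equation}
The last inequality says that $\sum_j\omega_j\log(\omega_j/w_j)\ge0$.

\subsection{The Potential on a Slice}\label{sec:slices}

Let $E\subset\R^d$ be a subspace and let $P$ be the orthogonal projection onto $E^\perp$. For $z\in E^\perp$ define
\[
g(z)=\min_{v\in E}f(z+v),\qquad a_j=P\mu_j,\qquad g_j(z)=g(z-a_j),\qquad G(z)=\min_jg_j(z).
\]
The Hessian of $g$ is a Schur complement of that of $f$. So $I\preceq\nabla^2g\preceq\kappa I$ on $E^\perp$, and $\min g=g(0)=0$.
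Let $x_j(z)$ be the minimizer of $f_j$ on the slice $z+E$. Then $f_j(x_j(z))=g_j(z)$ and $\nabla f_j(x_j(z))=\nabla g(z-a_j)$. Moreover, for $x\in z+E$,
\begin{equation}\label{eq:slice}
\tfrac12\|x-x_j(z)\|^2\le f_j(x)-g_j(z)\le\tfrac\kappa2\|x-x_j(z)\|^2,
\qquad \|x_j(z)-\mu_j\|\le\sqrt\kappa\,\|z-a_j\| .
\end{equation}
The last bound holds because $\frac12\|x_j(z)-\mu_j\|^2\le g_j(z)\le\frac\kappa2\|z-a_j\|^2$.
By~\eqref{eq:sandwich}, $U\ge G(z)$ on the slice. The next lemma describes the points at which this is nearly an equality.

\begin{lemma}\label{lm:low}
Let $x\in z+E$ satisfy $U(x)\le G(z)+A$, and write $\omega_j=\omega_j(x)$. Then
\begin{equation}\label{eq:low1}
\sum_j\omega_j\Big\{\tfrac12\|x-x_j(z)\|^2+g_j(z)-G(z)\Big\}\le A ,
\end{equation}
and for every $a\in E^\perp$,
\begin{equation}\label{eq:low2}
\Big(\sum_j\omega_j\|\nabla f_j(x)-\nabla g(z-a)\|^2\Big)^{1/2}
\le\kappa\sqrt{2A}+\kappa\Big(\sum_j\omega_j\|a_j-a\|^2\Big)^{1/2}.
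\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:slice} and~\eqref{eq:derivs}, the left side of~\eqref{eq:low1} is at most $\sum_j\omega_jf_j(x)-G(z)\le U(x)-G(z)$.
Since $\nabla f_j(x_j(z))=\nabla g(z-a_j)$, we have $\|\nabla f_j(x)-\nabla g(z-a)\|\le\kappa\|x-x_j(z)\|+\kappa\|a_j-a\|$.
Now~\eqref{eq:low2} follows from Minkowski's inequality and~\eqref{eq:low1}.
\end{proof}

\subsection{Searching a Lattice in a Slice}

\begin{definition}
A \emph{$\rho$-cover} is a set $S\subset\R^d$ of at most $K$ points with $\dist(\mu_j,S)\le\rho$ for all $j\in[K]$.
\end{definition}

If $E$ contains a $\rho$-cover, then $\|a_j\|\le\rho$ for all $j$.
Let $\Lambda$ be the lattice generated by an orthonormal basis of $E$.
By~\eqref{eq:low1}, the near-minimizers of $U$ on a slice lie in $K$ balls, so they can be found by successive refinement. The details are in Appendix~\ref{app:search}.

\begin{lemma}\label{lm:search}
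Suppose that $\dim E\le2K$ and that $E$ contains a given $\rho$-cover.
Let $x\in z+E$, $\tau\ge\sqrt\ell$ and $B\ge0$, and let $U_*$ be the minimum of $U$ on $x+\tau\Lambda$. Then
\begin{equation}\label{eq:latticemin}
G(z)\le U_*\le G(z)+\kappa K\tau^2 .
\end{equation}
All points of $x+\tau\Lambda$ at which $U\le U_*+B\tau^2$ can be found deterministically with at most $(2+B)^C\log(2+(\rho+\|z\|)/\tau)$ queries.
\end{lemma}

\section{Subpolynomial Query Bounds for Location Mixtures}\label{sec:upper}

\subsection{Main Results and Proof Outline}

Let $\Nlc(d,\epsilon)$ be the smallest worst-case number of queries that suffices to sample with TV error $\epsilon$ from every $\Pi_V$ such that $V\in C^2(\R^d)$, $I_d\preceq\nabla^2V\preceq2I_d$, and the minimizer of $V$ lies in the unit ball.
This is the case $K=1$, $\kappa=2$, $D=1$ of our problem.

\begin{theorem}\label{th:main}
Suppose Assumption~\ref{ass:f} holds and let $\epsilon\in(0,1/4)$.
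For each of the following bounds, there is a randomized algorithm whose output is within TV distance $\epsilon$ of $\pi^*$ and whose number of queries never exceeds that bound.
\begin{enumerate}[label=(\roman*)]
\item $\lambda_\epsilon^C\,J\log(2J)+N\cdot\Nlc(d,\epsilon/N)$, where $N=(\lambda_\epsilon/\wmin)^C$.
\item $c_{\nu,K,\kappa}\,(d/\epsilon)^\nu\,\big\{\wmin^{-C}+J\log(2J)\big\}$, where $\nu>0$ is arbitrary and $c_{\nu,K,\kappa}$ depends only on $\nu,K,\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
In Section~\ref{sec:modes} we prove Theorem~\ref{th:modes}. It produces an $r$-cover with $r=C\sqrt\ell$, with probability at least $1-\epsilon/3$, from $\lambda_\epsilon^CJ\log(2J)$ queries.
We assume below that this stage succeeded. If it did not, the algorithm stops when its budget is exhausted and returns an arbitrary point.

In Section~\ref{sec:fold} we prove Theorem~\ref{th:fold}. Applied with accuracy $\epsilon/3$, it turns the cover into a potential $W$ with parameters $\alpha,\beta,R$ such that $\beta/\alpha\le(\lambda_\epsilon/\wmin)^C$.
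Each evaluation of $(W,\nabla W)$ costs $\lambda_\epsilon^C$ queries, and so does converting a sample from $\Pi_W$ into one from $\pi^*$.
It remains to sample from $\Pi_W$ with error $\epsilon/3$.

For (ii), assume $\nu\le1$ and apply Proposition~\ref{prop:guo} with exponent $\nu/2$.
Since $\|\nabla W(0)\|^2\le\beta$, this takes at most $c_{\nu/2}(\lambda_\epsilon/\wmin)^C(d/\epsilon)^{\nu/2}$ queries.
The claim follows because $\lambda_\epsilon^C(d/\epsilon)^{-\nu/2}$ is bounded in terms of $\nu,K,\kappa$.

For (i), run the proximal sampler for $W$ with $\eta=1/(3\beta)$, started from $N(0,I_d)$.
The initial KL divergence is at most $4R$.
By Proposition~\ref{prop:prox} and Pinsker's inequality, $n_0=\lceil c(\beta/\alpha)\log(R/\epsilon)\rceil$ exact steps give TV error at most $\epsilon/6$.
Each step samples from the potential $V_y(x)=W(x)+\frac{3\beta}2\|x-y\|^2$, whose Hessian lies between $2\beta I_d$ and $4\beta I_d$.

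We locate the minimizer of $V_y$ using Theorem~\ref{th:fold}(iv), which also shows that $\beta\ge4\kappa$.
If $\kappa\|y\|^2\ge9R$, the minimizer is $3\beta y/(3\beta+4\kappa)$, because this point lies in the region where $W$ is quadratic.
Otherwise $c\log(\beta R)$ steps of gradient descent from $0$ find the minimizer within distance $(2\beta)^{-1/2}$.
After a translation and a dilation, $V_y$ therefore belongs to the class that defines $\Nlc$.
Implementing each step with error $\epsilon/(6n_0)$ adds $\epsilon/6$ to the total error. Since $n_0\le(\lambda_\epsilon/\wmin)^C$, the claim follows.
\end{proof}

\begin{remark}
Proposition~\ref{prop:guo} is used only for part (ii).
Its constant does not depend on $K$.
Hence, for fixed $\kappa$ and $\epsilon$, with $D\le d^{O(1)}$ and $\wmin\ge K^{-O(1)}$, the proof and~\eqref{eq:C} give $d^{o(1)}$ queries as long as $K$ is at most a sufficiently small power of $\log d$, the power depending on $\kappa$.
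\end{remark}

\begin{remark}
The distance $D$ enters only through the search for a cover, which is done once.
After that, each further sample costs a number of queries that does not depend on $D$.
\end{remark}

\subsection{Locating the Modes}\label{sec:modes}

\begin{theorem}\label{th:modes}
Suppose Assumption~\ref{ass:f} holds and let $\epsilon\in(0,1/4)$.
There is an algorithm that makes at most $\lambda^CJ\log(J/\epsilon)$ queries and returns, with probability at least $1-\epsilon$, an $r$-cover with $r=C\sqrt\ell$.
\end{theorem}

The algorithm repeatedly turns a $\rho$-cover $S$ into a $(\rho/2)$-cover. For one such round, set
\begin{gather*}
\delta=\frac{\rho}{36\kappa^2},\qquad \Gamma=12\kappa^2,\qquad s_0=\frac{\delta}{5\Gamma},\qquad s_*=s_0(4\Gamma)^{-\log_2K},\qquad \tau=\frac{s_*}{4\sqrt{\kappa K}},\\
n=\lceil\kappa\log(8K\kappa d)\rceil,\qquad \sigma=\frac{s_*}{\sqrt{2\kappa^3\log(8K^2n)}} .
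\end{gather*}
The ratio $\rho/\tau$ depends only on $K$ and $\kappa$ and satisfies~\eqref{eq:C}.
Define $r=(\rho/\tau)\sqrt\ell$. We assume $\rho\ge r$, which is the same as $\tau\ge\sqrt\ell$.

Let $E\supset S$ be a subspace of dimension at most $2K$. We use the notation of Section~\ref{sec:slices}, and we let $T$ and $q$ be as in Lemma~\ref{lm:stationary} for the function $g$.
The algorithm cannot evaluate $T$. In its place it uses
\[
\hT(z)=z-\kappa^{-1}P\,\nabla U(\hat x(z)),\qquad z\in E^\perp,
\]
where $\hat x(z)$ minimizes $U$ on $z+\tau\Lambda$, with ties broken lexicographically.
This map is computable by Lemma~\ref{lm:search}.
By~\eqref{eq:latticemin}, Lemma~\ref{lm:low} applies at $\hat x(z)$ with $A=\kappa K\tau^2=s_*^2/16$.
For $a\in E^\perp$ we have
\[
\hT(z)-a-T(z-a)=-\kappa^{-1}P\{\nabla U(\hat x(z))-\nabla g(z-a)\}.
\]
So~\eqref{eq:derivs}, \eqref{eq:low2} and the contraction property of $T$ give, for all $y,z,a\in E^\perp$,
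\begin{equation}\label{eq:step}
\|\hT(z)-a-T(y)\|\le q\|z-a-y\|+\frac{s_*}2+\Big(\sum_j\omega_j\|a_j-a\|^2\Big)^{1/2},\qquad\omega_j=\omega_j(\hat x(z)).
\end{equation}
In particular, taking $a=0$,
\begin{equation}\label{eq:crude}
\|\hT(z)-T(y)\|\le q\|z-y\|+2\rho .
\end{equation}

The next lemma gives a much better bound near an isolated cluster. It places no restriction on $\|y\|$, which in our application is of order $\sigma\sqrt d$ and can far exceed the distances between the $a_j$.

\begin{lemma}\label{lm:trap}
Let $b\in\{a_1,\dots,a_K\}$ and $s\ge s_*$ be such that no $a_j$ has its distance from $b$ in $(s,\Gamma s]$.
Suppose that $y,z\in E^\perp$ satisfy $\|z-b-y\|\le2\kappa s$ and
\[
|\langle\nabla g(y),a_j-b\rangle|\le s\|a_j-b\|\qquad\text{for all }j\in[K].
\]
Then $\|\hT(z)-b-T(y)\|\le2\kappa s$.
\end{lemma}

\begin{proof}
Consider an index $j$ for which $v=a_j-b$ has norm greater than $s$, and hence greater than $12\kappa^2s$.
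Since $\nabla g$ is $\kappa$-Lipschitz,
\[
|\langle\nabla g(z-b),v\rangle|\le(s+2\kappa^2s)\|v\|\le\tfrac14\|v\|^2 .
\]
Strong convexity and $G(z)\le g(z-b)$ then give
\[
g_j(z)-G(z)\ge g(z-b-v)-g(z-b)\ge-\langle\nabla g(z-b),v\rangle+\tfrac12\|v\|^2\ge\tfrac14\|a_j-b\|^2 .
\]
By~\eqref{eq:low1}, these indices contribute at most $4A\le s^2/4$ to $\sum_j\omega_j\|a_j-b\|^2$. The other indices contribute at most $s^2$.
Thus~\eqref{eq:step} with $a=b$ gives the bound $2q\kappa s+s/2+\sqrt5\,s/2\le2q\kappa s+2s=2\kappa s$.
\end{proof}

Now take $E=\spn(S)$. A \emph{trial} is the following experiment, in which $\xi_t$, $\xi_t'$ and $\eta_i$ are independent standard Gaussian vectors in $E^\perp$.
\begin{enumerate}
\item Set $Z_0=0$ and $Z_{t+1}=\hT(Z_t)+\sigma\xi_t$ for $0\le t<n$.
\item Split the chain into $K$ copies with independent noise: $Z_0^i=\hT(Z_n)+\sigma\eta_i$ for $i\in[K]$.
\item Run the copies with common noise: $Z^i_{t+1}=\hT(Z^i_t)+\sigma\xi'_t$ for $0\le t<n$.
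\end{enumerate}
We call the trial \emph{successful} if
\begin{equation}\label{eq:success}
\|(Z_n^i-Z_n^1)-(a_i-a_1)\|\le\delta\qquad\text{for all }i\in[K].
\end{equation}

\begin{lemma}\label{lm:trial}
A trial is successful with probability at least $\lambda^{-C}$, and its expected number of queries is at most $\lambda^C$.
\end{lemma}

\begin{proof}
For each $i\in[K]$, apply Lemma~\ref{lm:isolated} to the point $a_i$ of $\{a_1,\dots,a_K\}$.
This gives a point $b_i$ with $\|b_i-a_i\|\le2\Gamma s_0$ and a scale $s^{(i)}\in[s_*,s_0]$ to which Lemma~\ref{lm:trap} applies.

We compare the trial with a reference chain that is used only in the analysis.
Let $Y_0$ have the stationary law of Lemma~\ref{lm:stationary}, independently of all noise vectors, and let $Y_{t+1}=T(Y_t)+\sigma\xi_t$.
Put $\Delta=\hT(Z_n)-T(Y_n)$.
Iterating~\eqref{eq:crude} gives $\|\Delta\|\le q^n\|Y_0\|+2\kappa\rho$.
We have $q^n\le(8K\kappa d)^{-1}$, $\sE\|Y_0\|^2\le\kappa\sigma^2d$, $\sigma\le\rho$ and $\|b_i\|\le\rho$. Therefore
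\begin{equation}\label{eq:Delta}
\big(\sE\|\Delta-b_i\|^2\big)^{1/2}\le(2\kappa+2)\rho\le3\kappa\rho .
\end{equation}

Let $\sP$ be the joint law of $Y_0$ and all noise vectors.
Define a second law $\sQ$ by keeping the law of $(Y_0,\xi,\xi')$ and setting
\[
\eta_i=\zeta_i+(b_i-\Delta)/\sigma,
\]
where the $\zeta_i$ are standard Gaussian and independent of each other and of $(Y_0,\xi,\xi')$.
Since $\Delta$ is a function of $(Y_0,\xi)$, the chain rule and~\eqref{eq:Delta} give
\begin{equation}\label{eq:KL}
\KL(\sQ\,\|\,\sP)=\sum_{i=1}^K\frac{\sE\|\Delta-b_i\|^2}{2\sigma^2}\le\frac{9K\kappa^2\rho^2}{2\sigma^2}\le C\log(8K^2n).
\end{equation}
Put $Y_0^i=T(Y_n)+\sigma\zeta_i$ and $Y^i_{t+1}=T(Y_t^i)+\sigma\xi'_t$.
Under $\sQ$, every $Y^i_t$ has the stationary law, and $Z_0^i=Y_0^i+b_i$ exactly.

Consider the two events
\begin{align}
|\langle\nabla g(Y^i_t),a_j-b_i\rangle|&\le s_*\|a_j-b_i\| &&\text{for all }i,j\in[K]\text{ and }0\le t<n,\label{eq:event1}\\
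\|Y_n^i-Y_n^1\|&\le\sigma&&\text{for all }i\in[K].\label{eq:event2}
\end{align}
By~\eqref{eq:grad-tail} and the choice of $\sigma$, the first fails with $\sQ$-probability at most $K^2n\cdot2/(8K^2n)=1/4$.
Since $\|Y_n^i-Y_n^1\|\le q^n\sigma\|\zeta_i-\zeta_1\|$, Markov's inequality shows that the second fails with probability at most $Kq^n\sqrt{2d}\le1/8$.

On~\eqref{eq:event1}, Lemma~\ref{lm:trap} and induction give $\|Z_t^i-b_i-Y_t^i\|\le2\kappa s^{(i)}\le2\kappa s_0$ for all $t\le n$, because the common noise cancels.
If~\eqref{eq:event2} also holds, then
\[
\|(Z_n^i-Z_n^1)-(a_i-a_1)\|\le\sigma+4\kappa s_0+4\Gamma s_0\le5\Gamma s_0=\delta .
\]
So the event $\mathcal S$ in~\eqref{eq:success} has $\sQ(\mathcal S)\ge1/2$.
The data processing inequality gives $\sQ(\mathcal S)\log(1/\sP(\mathcal S))\le\KL(\sQ\,\|\,\sP)+\log2$.
With~\eqref{eq:KL} and $n\le C\lambda$, this yields $\sP(\mathcal S)\ge\frac14(8K^2n)^{-C}\ge\lambda^{-C}$.

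It remains to bound the cost. By~\eqref{eq:crude} with $y=0$, every iterate of the trial has expected norm at most $\kappa(2\rho+\sigma\sqrt d)$ under $\sP$.
By Lemma~\ref{lm:search} and Jensen's inequality, each of the $(K+1)n+1$ evaluations of $\hT$ costs at most $2^C\lambda$ queries in expectation.
\end{proof}

The algorithm cannot tell whether a trial was successful. It therefore converts every trial into candidate modes and uses the values of $U$ to discard false candidates.

\begin{proof}[Proof of Theorem~\ref{th:modes}]
We first describe one round, which starts from a $\rho$-cover $S$ with $\rho\ge r$.
Let $p$ and $N_0$ be the two bounds in Lemma~\ref{lm:trial}, and abandon any trial that needs more than $2N_0/p$ queries.
By Markov's inequality, a trial is completed and successful with probability at least $p/2$.
Run $\lceil(2/p)\log(J/\epsilon)\rceil$ independent trials. With probability at least $1-\epsilon/J$, one of them is completed and successful.

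For each completed trial, form the subspace
\[
E'=E+\spn\{Z_n^i-Z_n^1:i\in[K]\}.
\]
It contains $S$ and has dimension at most $2K$. We mark the objects associated with $E'$ by a prime.
Starting from $0$, iterate $\hT'$ without noise $\lceil\kappa\log(\rho/\delta)\rceil$ times, and call the result $z$.
Put $\theta=9\kappa^3\delta^2$. Add to a common pool all points of $z+\tau\Lambda'$ at which $U$ is within $\theta$ of its minimum on $z+\tau\Lambda'$.
By~\eqref{eq:crude} the iterates have norm at most $2\kappa\rho$, and $\theta/\tau^2\le C$. So by Lemma~\ref{lm:search} this costs at most $2^C$ queries per trial.

Suppose that the trial was successful.
Projecting~\eqref{eq:success} onto $(E')^\perp$ gives $\|a_j'-a_1'\|\le\delta$ for all $j$.
By~\eqref{eq:step} with $y=0$ and $a=a_1'$, an iteration changes the distance to $a_1'$ from $e$ to at most $qe+2\delta$.
The initial distance is at most $\rho$, so $\|z-a_1'\|\le\delta+2\kappa\delta$, and hence $\|z-a_j'\|\le3\kappa\delta$ for all $j$.
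The point $\mu_j+z-a_j'$ lies in $z+E'$, within $\sqrt K\tau\le\delta$ of some $y_j\in z+\tau\Lambda'$. By~\eqref{eq:sandwich},
\[
\|y_j-\mu_j\|\le4\kappa\delta,\qquad U(y_j)\le8\kappa^3\delta^2+\ell\le\theta .
\]
Since $U\ge0$, all of $y_1,\dots,y_K$ enter the pool.

Keep only those points of the pool whose value is within $\theta$ of the smallest value in the pool.
Every $y_j$ is kept. Every kept point has $U\le2\theta$, so by~\eqref{eq:sandwich} it is within $2\sqrt\theta$ of a mode.
Let $S_{\rm new}$ be a maximal set of kept points with pairwise distances greater than $4\sqrt\theta$.
No two of its points are within $2\sqrt\theta$ of the same mode, so $|S_{\rm new}|\le K$.
By maximality,
\[
\dist(\mu_j,S_{\rm new})\le4\kappa\delta+4\sqrt\theta\le16\kappa^2\delta<\rho/2 .
\]

Thus a round produces a $(\rho/2)$-cover with probability at least $1-\epsilon/J$, using at most $\lambda^C\log(J/\epsilon)$ queries.
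We enforce this budget in every round, including rounds that follow a failure.
Start from the $D$-cover $\{0\}$ and stop when $\rho\le r$. Since $r\ge1$, there are at most $J$ rounds.
\end{proof}

\begin{remark}
The noise level $\sigma$ is halved in each round, which corresponds to multiplying the inverse temperature by $4$.
This does not conflict with the necessary spacing $1+\tilde O(d^{-1/2})$ found in~\cite{Zhou}.
Simulated tempering passes a sample from one level to the next, so adjacent levels must overlap.
Here only a list of $K$ points is passed on, and the chain is restarted at every level.
\end{remark}

\subsection{Folding the Target}\label{sec:fold}

\begin{theorem}\label{th:fold}
Suppose Assumption~\ref{ass:f} holds, let $\epsilon\in(0,1/4)$, and let an $r$-cover $S$ be given, with $r$ as in Theorem~\ref{th:modes}.
There are a potential $W\in C^2(\R^d)$, a randomized unfolding map, and known numbers
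\[
\alpha\ge e^{-C\ell},\qquad\beta\le C(\ell+\log\epsilon^{-1}),\qquad R\le C(d+\ell+\log\epsilon^{-1})
\]
with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla^2W\|\le\beta$, $\|\nabla W(0)\|^2\le\beta$, and $\Pi_W$ satisfies $\mathrm{LSI}(\alpha)$.
\item The image of $\Pi_W$ under the unfolding map is within TV distance $\epsilon$ of $\pi^*$.
\item At any point, $W$, $\nabla W$ and the unfolding map can be evaluated exactly with $\lambda_\epsilon^C$ queries.
\item $W(x)=2\kappa\|x\|^2-3R$ whenever $\kappa\|x\|^2\ge5R$, and $\KL(N(0,I_d)\,\|\,\Pi_W)\le4R$.
\end{enumerate}
\end{theorem}

In this subsection $E=\spn(S)$, $\tau=\sqrt\ell\ge1$ and $\gamma=\epsilon/3$.
We write $x=z+v$ with $z\in E^\perp$ and $v\in E$, and sums over $u$ run over $\tau\Lambda$.
Comparing a one-dimensional sum with an integral gives
\begin{equation}\label{eq:theta}
\sum_ue^{-\|v+u\|^2/4}\le(1+\sqrt{4\pi})^{\dim E}\le5^K\qquad\text{for all }v\in E .
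\end{equation}

The folded potential is $H(x)=-\log\sum_ue^{-U(x+u)}$.
By~\eqref{eq:sandwich}, \eqref{eq:slice} and~\eqref{eq:theta},
\begin{equation}\label{eq:half}
\sum_ue^{-U(x+u)/2}\le\sum_j\sum_ue^{-f_j(x+u)/2}\le K5^Ke^{-G(z)/2}\le e^{3K-G(z)/2}.
\end{equation}
Let $U_*(x)=\min_uU(x+u)$. Squaring~\eqref{eq:half} and using~\eqref{eq:latticemin}, we get
\begin{equation}\label{eq:HG}
G(z)-6K\le H(x)\le U_*(x)\le G(z)+\kappa K\ell .
\end{equation}

A black-box sampler needs an exact oracle, so the infinite sum must be truncated without losing smoothness.
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put
\[
A=\kappa K\ell+6K+2\log\gamma^{-1},\qquad\psi(s)=e^{-s}\chi(s-A),
\]
and define $\tH(x)$ by the equation
\begin{equation}\label{eq:implicit}
\sum_u\psi\big(U(x+u)-\tH(x)\big)=1 .
\end{equation}
The sum is locally finite, and as a function of $\tH(x)$ it increases from $0$ to $\infty$.
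Since $-\psi'\ge\psi$, its derivative is at least $1$ at any solution.
So the solution is unique and $\tau\Lambda$-periodic, and $\tH\in C^2$ by the implicit function theorem.

\begin{lemma}\label{lm:tH}
For all $x$, we have $H(x)\le\tH(x)\le U_*(x)$ and $e^{-\tH(x)}\ge(1-\gamma)e^{-H(x)}$. Moreover,
\[
\|\nabla\tH(x)-\nabla g(z)\|^2\le CA,\qquad\|\nabla^2\tH(x)\|\le CA .
\]
\end{lemma}

\begin{proof}
Since $\psi(s)\le e^{-s}$, equation~\eqref{eq:implicit} gives $\tH\ge H$. Since $\psi>1$ on $(-\infty,0)$, it gives $\tH\le U_*$.
By~\eqref{eq:half}, \eqref{eq:HG} and the choice of $A$,
\[
\sum_{u\colon U(x+u)>H(x)+A}e^{-U(x+u)}\le e^{-(H(x)+A)/2}\,e^{3K-G(z)/2}\le\gamma e^{-H(x)} .
\]
For all other $u$, the cutoff in~\eqref{eq:implicit} equals $1$. Hence $1\ge(1-\gamma)e^{\tH-H}$.

Write $\psi_u'$ and $\psi_u''$ for the derivatives of $\psi$ at $U(x+u)-\tH(x)$. They vanish unless
\begin{equation}\label{eq:active}
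U(x+u)\le U_*(x)+A+1 .
\end{equation}
For such $u$ we have $U(x+u)\le G(z)+2A$ by~\eqref{eq:HG}.
Apply~\eqref{eq:low2} with $a=0$ and put $B_1=\kappa(2\sqrt A+r)$, so that $B_1^2\le CA$. Then~\eqref{eq:derivs} gives
\begin{equation}\label{eq:activebounds}
\|\nabla U(x+u)-\nabla g(z)\|\le B_1,\qquad\|\nabla^2U(x+u)\|\le\kappa+B_1^2 .
\end{equation}
The numbers $p_u=\psi_u'/\sum_{u'}\psi'_{u'}$ form a probability vector. Differentiating~\eqref{eq:implicit} twice gives
\begin{align*}
\nabla\tH(x)&=\sum_up_u\nabla U(x+u),\\
\nabla^2\tH(x)&=\sum_up_u\nabla^2U(x+u)+\frac{\sum_u\psi_u''\,\{\nabla U(x+u)-\nabla\tH(x)\}^{\otimes2}}{\sum_u\psi_u'} .
\end{align*}
By~\eqref{eq:activebounds}, $\|\nabla\tH(x)-\nabla g(z)\|\le B_1$, and the vectors in braces have norm at most $2B_1$.
Finally, $|\sum_u\psi_u'|\ge1$, while $|\psi''(s)|\le ce^{-s}$ gives $\sum_u|\psi_u''|\le ce^{\tH-H}\le2c$. Hence $\|\nabla^2\tH\|\le\kappa+cB_1^2$.
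\end{proof}

Since $\tH$ is periodic along $E$, we confine it with a Gaussian partition of unity. Let
\[
\Phi(v)=\tfrac12\|v\|^2+\log\sum_ue^{-\|v+u\|^2/2},\qquad W_0(x)=\Phi(v)+\tH(x)-\tH(0).
\]
Then $\sum_ue^{-\Phi(v+u)}=1$ for all $v\in E$.
To \emph{unfold} a point $x$, choose $u$ with probability $\psi(U(x+u)-\tH(x))$ and return $x+u$. These probabilities sum to one by~\eqref{eq:implicit}.

\begin{lemma}\label{lm:W0}
Unfolding a sample from $\Pi_{W_0}$ gives a law within TV distance $\gamma$ of $\pi^*$.
There is a $\frac12$-strongly convex function $F$ with $|W_0-F|\le C\ell$.
Moreover, for some $C_1$ satisfying~\eqref{eq:C} and all $x$,
\begin{gather}
\tfrac14\|x\|^2-C_1\ell\le W_0(x)\le\kappa\|x\|^2+C_1\ell,\label{eq:growth}\\
\|\nabla W_0(x)\|\le2\kappa\|x\|+C\sqrt A,\qquad\|\nabla^2W_0(x)\|\le CA .\label{eq:W0derivs}
\end{gather}
\end{lemma}

\begin{proof}
Let $\mathcal Z=\int e^{-\Phi-\tH}$.
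By Lemma~\ref{lm:tH} and the partition of unity,
\[
\mathcal Z\ge(1-\gamma)\sum_u\int e^{-\Phi(v)-U(x+u)}\,dx=(1-\gamma)\int e^{-U}.
\]
Since $\tH$ is periodic, the unfolded sample has density
\[
\frac1{\mathcal Z}\sum_ue^{-\Phi(v-u)}e^{-\tH(x)}\psi\big(U(x)-\tH(x)\big)\le\frac{e^{-U(x)}}{\mathcal Z}\le\frac{\pi^*(x)}{1-\gamma}.
\]
This proves the first claim.

The sum in the definition of $\Phi$ lies between $e^{-K\ell/8}$ and $5^K$.
Let $\xi$ take the value $v+u$ with probability proportional to $e^{-\|v+u\|^2/2}$. Then $\nabla\Phi(v)=v-\sE\xi$ and $\nabla^2\Phi(v)=\Cov(\xi)$.
By Jensen's inequality and~\eqref{eq:theta},
\[
\sE\|\xi\|^2\le4\log\sE e^{\|\xi\|^2/4}\le4\log(5^Ke^{K\ell/8})\le7K\ell .
\]
Together with Lemma~\ref{lm:tH} and $\|\nabla g(z)\|\le\kappa\|z\|$, this gives~\eqref{eq:W0derivs}.

Since $\|a_j\|\le r$, we have $\frac14\|z\|^2-\frac12r^2\le G(z)\le\kappa\|z\|^2+\kappa r^2$.
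By~\eqref{eq:HG} and Lemma~\ref{lm:tH}, $|\tH(x)-G(z)|\le C\ell$, and in particular $|\tH(0)|\le C\ell$. Therefore
\[
\big|W_0(x)-G(z)-\tfrac12\|v\|^2\big|\le C\ell ,
\]
which gives~\eqref{eq:growth}.
The function $g(z)+\frac12\|v\|^2$ is $1$-strongly convex, and $G-g=\min_j(g_j-g)$ is $\kappa r$-Lipschitz. So Lemma~\ref{lm:envelope} provides $F$.
\end{proof}

By~\eqref{eq:active} and Lemma~\ref{lm:search}, $W_0$ and $\nabla W_0$ are exactly computable, but the cost grows with $\log\|x\|$.
We obtain $W$ by joining $W_0$ smoothly to a known quadratic outside a ball that carries almost all of the mass.
This routine step completes the proof of Theorem~\ref{th:fold} and is carried out in Appendix~\ref{app:far}.

\section{Necessity of a Common Shape}\label{sec:lower}

Ge, Lee and Risteski~\cite{GLR} proved an exponential query lower bound for perturbed mixtures of two Gaussians whose variances differ by a constant factor.
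Their idea is to hide the narrower component under the tail of the wider one.
We adapt it to show that a much smaller mismatch already rules out the conclusion of Theorem~\ref{th:main}.

\begin{proposition}\label{prop:lower}
There is a universal constant $c_0$ such that the following holds for $\delta\in[1/d,1/2]$ and $D=c_0\sqrt d$.
Consider all mixtures $w_1\Pi_{V_1}+w_2\Pi_{V_2}$ with $w_1,w_2\ge1/3$ in which each $V_j$ is smooth, satisfies $\|\nabla^2V_j-I_d\|\le\delta$, and has a minimizer of norm at most $D$.
Any algorithm that samples from all of them with TV error $1/10$ makes at least $e^{\delta d/8}/3-1$ queries in the worst case.
\end{proposition}

\begin{proof}
For a unit vector $u$, let
\[
p_0(x)=e^{-\|x\|^2/2},\qquad p_2(x)=(1+\delta)^{d/2}e^{-(1+\delta)\|x-Du\|^2/2}.
\]
These functions have the same integral, and their log-ratio is
\[
\phi(x)=\log\frac{p_2(x)}{p_0(x)}=\frac d2\log(1+\delta)-\frac\delta2\|x\|^2+(1+\delta)D\langle x,u\rangle-\frac{1+\delta}2D^2 .
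\]
With $\chi$ as in Section~\ref{sec:fold}, let $\zeta(s)=e^s\chi(s+D^2/4+1)$ and $p_1=p_0\,(1-\zeta(\phi))$. The target is proportional to $p_1+p_2$.

We check that this target belongs to the class when $c_0$ is large.
We have $\nabla^2\phi=-\delta I_d$, $\max\phi\le d/4+3D^2/(4\delta)\le D^4$, and $\|\nabla\phi\|^2=2\delta(\max\phi-\phi)$.
The function $\zeta(\phi)$ vanishes unless $\phi\le-D^2/4$, and on that set
\[
\|\nabla^2\log(1-\zeta(\phi))\|\le ce^\phi(\delta+\|\nabla\phi\|^2)\le c\,\delta e^\phi(1+2D^4-2\phi)\le\delta .
\]
Similarly $\|\nabla\log p_1(0)\|\le1$, so the mode of $p_1$ has norm at most $2$.
Since $p_0/2\le p_1\le p_0$, the weights satisfy $w_1\ge1/3$ and $w_2\ge1/2$.

Let $\mathcal C_u=\{x:\langle x,u\rangle>\frac12\sqrt\delta\,\|x\|\}$.
This cone contains the ball of radius $D/4$ around $Du$, so its probability under the target is at least $\frac12(1-16d/D^2)\ge0.45$.
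Outside the cone, maximizing over $\|x\|$ gives
\[
\phi(x)\le\frac d4+\frac{(1+\delta)^2}8D^2-\frac{1+\delta}2D^2\le\frac d4-\frac5{16}D^2<-\frac{D^2}4-1 .
\]
So $p_1+p_2=p_0$ near every point outside $\mathcal C_u$.

Let the oracle return $-\log(p_1+p_2)$ and its gradient, and choose $u$ uniformly at random.
A fixed point lies in $\mathcal C_u$ with probability at most $e^{-\delta d/8}$~\cite[Lemma 2.2]{Ball}.
Run an algorithm with at most $N$ queries on the potential $\|x\|^2/2$.
Except with probability $(N+1)e^{-\delta d/8}$, its queries and its output all avoid $\mathcal C_u$. In that case its run on the true target, with the same random bits, is identical.
The accuracy requirement thus forces $(N+1)e^{-\delta d/8}\ge0.45-0.1>1/3$.
\end{proof}

For $\delta=8k(\log d)/d$, the lower bound has order $d^k$. In contrast, exact translates of any one of these components can be sampled with $d^{o(1)}$ queries by Theorem~\ref{th:main}.

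\section{Discussion}\label{sec:disc}

Theorem~\ref{th:main} determines the exponent of $d$ for location mixtures, but its dependence on $K$ and $\kappa$ is far from polynomial, and we do not propose the algorithm for practical use.
The losses come from the exhaustive search of a slice, from the change of measure in Lemma~\ref{lm:trial}, and from the perturbation bound for the log-Sobolev constant.
We do not know whether $\mathrm{poly}(\kappa,\wmin^{-1},\log D)\,d^{o(1)}$ queries suffice at fixed accuracy.
Tempering within the learned subspace is a natural replacement for the exhaustive search.
The change of measure seems harder to improve, because the unadjusted chain is not reversible and we have little control over how it distributes its mass among the components.

Our bounds count queries.
The reduction itself needs only linear algebra in subspaces of dimension at most $2K$ and the solution of the scalar equation~\eqref{eq:implicit}, but the subpolynomial sampler of~\cite{OpenAI} places no limit on the computation between queries.
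Any faster or more practical log-concave sampler carries over to location mixtures through Theorem~\ref{th:main}(i).

\newpage
\appendix
\begin{center}\LARGE\textbf{Appendices}\end{center}

\section{The Lattice Search}\label{app:search}

\begin{proof}[Proof of Lemma~\ref{lm:search}]
Write $x_j=x_j(z)$, $G=G(z)$ and $\tau_i=2^i\tau$, and let $S$ be the given cover.
For $i\ge0$, let $y_{ij}$ be a point of $x+\tau_i\Lambda$ nearest to $x_j$.
Since $\dim E\le2K$, we have $\|y_{ij}-x_j\|^2\le K\tau_i^2/2$. By~\eqref{eq:sandwich}, \eqref{eq:slice} and $\ell\le\tau^2$,
\begin{equation}\label{eq:nearest}
U(y_{ij})\le g_j(z)+\kappa K\tau_i^2/4+\ell\le g_j(z)+\kappa K\tau_i^2 .
\end{equation}
Taking $i=0$ proves~\eqref{eq:latticemin}.

Call $j$ \emph{relevant} if $g_j(z)\le G+(B+\kappa K)\tau^2$.
Let $I\ge1$ be the smallest integer with $\tau_I\ge\rho+\sqrt\kappa(\|z\|+\rho)$.
We construct finite sets $X_I,\dots,X_0$ such that $\dist(x_j,X_i)\le\sqrt K\tau_i$ for every relevant $j$.
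By the last bound in~\eqref{eq:slice}, we may take $X_I=S$.

Given $X_{i+1}$, query all points of $x+\tau_i\Lambda$ within distance $3\sqrt K\tau_i$ of $X_{i+1}$. These include $y_{ij}$ for every relevant $j$.
An index attaining $G$ is relevant, so by~\eqref{eq:nearest} the smallest value seen lies in $[G,G+\kappa K\tau_i^2]$.
Let $X_i$ consist of the queried points whose value exceeds the smallest one by at most $(B+2\kappa K)\tau_i^2$.
By~\eqref{eq:nearest}, $X_i$ contains $y_{ij}$ for every relevant $j$, as required.

Every point of $X_i$ has $U\le G+(B+3\kappa K)\tau_i^2$.
By~\eqref{eq:low1}, $X_i$ is contained in $K$ balls of radius $\sqrt{2(B+3\kappa K)}\,\tau_i$.
A ball of radius $k\tau_i$ contains at most $(2k+1)^{2K}$ points of $x+\tau_i\Lambda$.
Hence $|X_i|$ and the number of queries at each level are at most $(2+B)^C$.

Finally, let $y\in x+\tau\Lambda$ satisfy $U(y)\le U_*+B\tau^2$.
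By~\eqref{eq:latticemin} and~\eqref{eq:low1}, some $j$ satisfies
\[
\tfrac12\|y-x_j\|^2+g_j(z)-G\le(B+\kappa K)\tau^2 .
\]
This $j$ is relevant, so $y$ is within $(\sqrt K+\sqrt{2(B+\kappa K)})\,\tau$ of $X_0$.
Querying all lattice points within that distance of $X_0$ finds a minimizer and every such $y$.
The total cost is at most $(I+1)(2+B)^C$.
\end{proof}

\section{The Folded Potential Outside a Ball}\label{app:far}

\begin{proof}[Proof of Theorem~\ref{th:fold}]
With $C_1$ as in~\eqref{eq:growth}, put
\[
R=16\kappa\big\{2C_1\ell+d\log(8\kappa)+\log\gamma^{-1}\big\},\qquad W_\infty(x)=2\kappa\|x\|^2-3R .
\]
Let $h$ be the convolution of $s\mapsto\max\{s,0\}$ with a fixed smooth even probability density supported in $[-1,1]$.
Then $h$ is convex, $0\le h'\le1$, $h''\le c$, and $0\le h(s)-\max\{s,0\}\le1$, with $h(s)=\max\{s,0\}$ for $|s|\ge1$. Define
\[
\mathcal M(a,b)=a+R\,h\Big(\frac{b-a}R\Big),\qquad W=\mathcal M(W_0,W_\infty).
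\]
We have $W\ge W_0$ everywhere.
By~\eqref{eq:growth} and $R\ge C_1\ell$, we have $W=W_0$ on the ball $\mathcal B=\{x:2\kappa\|x\|^2\le R\}$, and $W=W_\infty$ where $\kappa\|x\|^2\ge5R$.
The unfolding map is that of Lemma~\ref{lm:W0} on $\mathcal B$, and the identity outside $\mathcal B$.

\emph{Part (i).} With $h'$ and $h''$ evaluated at $(W_\infty-W_0)/R$,
\[
\nabla^2W=(1-h')\nabla^2W_0+h'\nabla^2W_\infty+\frac{h''}R(\nabla W_\infty-\nabla W_0)^{\otimes2}.
\]
Where $h''\ne0$ we have $\kappa\|x\|^2\le5R$, so~\eqref{eq:W0derivs} and $A\le CR$ give $\|\nabla W_\infty-\nabla W_0\|^2\le CR$.
Hence $\|\nabla^2W\|\le CA$. Also $\|\nabla W(0)\|^2=\|\nabla W_0(0)\|^2\le CA$, so we may take $\beta=CA$.

The function $\mathcal M$ is convex and nondecreasing in each argument, and $\mathcal M(a+s,b+s)=\mathcal M(a,b)+s$.
With $F$ from Lemma~\ref{lm:W0}, it follows that $|W-\mathcal M(F,W_\infty)|\le C\ell$ and that
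\[
\mathcal M(F,W_\infty)-\tfrac14\|\cdot\|^2=\mathcal M\big(F-\tfrac14\|\cdot\|^2,\ W_\infty-\tfrac14\|\cdot\|^2\big)
\]
is convex. So $W$ is within $C\ell$ of a $\frac12$-strongly convex function, and $\Pi_W$ satisfies $\mathrm{LSI}(e^{-C\ell})$.

\emph{Part (ii).} By~\eqref{eq:growth} and the choice of $R$,
\[
\Pi_{W_0}(\mathcal B^c)\le\frac{e^{C_1\ell-R/(16\kappa)}\int e^{-\|x\|^2/8}\,dx}{e^{-C_1\ell}\int e^{-\kappa\|x\|^2}\,dx}=e^{2C_1\ell-R/(16\kappa)}(8\kappa)^{d/2}\le\gamma .
\]
Since $e^{-W}\le e^{-W_0}$ with equality on $\mathcal B$, the TV distance between $\Pi_W$ and $\Pi_{W_0}$ is at most $\gamma$.
Changing the unfolding map outside $\mathcal B$ costs another $\gamma$. With Lemma~\ref{lm:W0}, the total error is at most $3\gamma=\epsilon$.

\emph{Part (iii).} No query is needed when $\kappa\|x\|^2\ge5R$.
Otherwise, Lemma~\ref{lm:search} with $B=(A+1)/\ell\le C\lambda_\epsilon$ lists all $u$ satisfying~\eqref{eq:active}.
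Since $(r+\|z\|)^2/\ell\le C(d+\log\epsilon^{-1})$, this costs at most $\lambda_\epsilon^C$ queries.
The answers determine $\nabla\tH(x)$ and the unfolding probabilities. They determine $\tH(x)$ up to the additive constant of the oracle, which cancels in $\tH(x)-\tH(0)$.
The function $\Phi$ is known.

\emph{Part (iv).} The first statement was shown above.
For the second, use $\frac14\|x\|^2-R\le W(x)\le2\kappa\|x\|^2+2R$. For $X\sim N(0,I_d)$,
\[
\KL(N(0,I_d)\,\|\,\Pi_W)=-\frac d2\log(2\pi e)+\sE W(X)+\log\int e^{-W}\le2\kappa d+3R+\frac d2\log\frac2e\le4R .\qedhere
\]
\end{proof}

\end{document}
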